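\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\xd}{x^\dagger}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Solve}{\mathrm{Solve}}

\title{Optimal Operator Sketching for Plug-and-Play Reconstruction:\\ Recovery without a Sketching Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-sketched plug-and-play (PnP) algorithms replace the forward operator of an inverse problem by minibatches of coarse discretizations. Tang, Xu, Mukherjee and Sch\"onlieb bounded the recovery error of such an algorithm under a restricted eigenvalue condition. In their bound, the condition number multiplies both the sketching error and the denoiser error. We give a scheme whose error floor does not depend on the sketches and, for convex priors, amplifies the denoiser error only by the square root of the condition number. For these priors we also determine how much sketching can save. With $m$ minibatches, minibatch smoothness $L_s$, restricted eigenvalue $\mu$ and a best sketch of error $\sigma\ge4\sqrt\mu$, the minimax number of full-resolution minibatch products for relative error $\epsilon$ is
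\[
\Theta\Big(\min\big\{L_s/\mu,\ \sqrt{mL_s/\mu},\ m\sigma/\sqrt\mu\big\}\log(1/\epsilon)\Big).
\]
The lower bound covers all randomized algorithms, and shows that in the worst case the savings from the two kinds of sketch do not multiply. Our error floor and number of denoiser calls are also optimal up to constants. For non-convex priors we prove recovery under a null-space condition that allows any condition number and any minibatch size.
\end{abstract}

\section{Introduction}

Sketching and stochastic approximation make large optimization problems tractable by substituting cheap estimates for expensive matrix products. In computational imaging there are two natural ways to do this. One can use a subset of the measurements, or one can discretize the forward operator on a coarser grid. Tang, Xu, Mukherjee and Sch\"onlieb \cite{source} combine the two in their multi-stage sketched gradient algorithm, PnP-MS2G, and analyze it for denoisers that approximately project onto a set of images.

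Their theorem leaves the benefit of coarse grids unquantified. The sketching error stays in the final bound, and removing it takes a last stage at full resolution whose length is proportional to the condition number. For non-convex sets the stated bound is informative only if the minibatch condition number is below two. In this work we ask what accuracy their model permits, and how many products at each resolution are needed to reach it.

\subsection{Contributions of this work}

\begin{itemize}
\item \textbf{Recovery without a sketching error floor.}
We introduce PnP with multi-level corrections (PnP-MLC). It takes minibatch steps on a coarse grid, and calls the finer operators and the denoiser only occasionally. For convex priors, Theorem~\ref{t:convex} gives the guarantees in Table~\ref{tab}.

\item \textbf{Non-convex priors at any condition number.}
Theorem~\ref{t:non} requires only that the descent cone make an angle greater than $45^\circ$ with the null space of the operator. It applies to PnP-MLC, and also to PnP-MS2G itself with a suitable relaxation parameter.

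\item \textbf{Matching lower bounds.}
Theorem~\ref{t:low} bounds the number of products, the number of denoiser calls and the error floor of every randomized algorithm. One consequence is that a free sketch which approximates each of the $m$ minibatches to relative accuracy $1/\sqrt m$ may save no more than a constant factor.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\hline
 & Full-resolution products & Denoiser calls & Error floor\\
\hline
\cite[Theorem 1]{source} & $L_s/\mu$ (unsketched stage) & $L_s/\mu$ & $(\ve_0+\ve_s+\delta)L_s/\mu$\\
Theorem~\ref{t:convex} & $m+Q$ & $\sqrt{L/\mu}$ & $(\sqrt L\,\ve_0+\omega)/\sqrt\mu$\\
Lower bound & $\min\{Q,L_s/\mu\}$ & $\sqrt{L/\mu}$ & $(\sqrt L\,\ve_0+\omega)/\sqrt\mu$\\
\hline
\end{tabular}
\caption{Convex priors, up to absolute constants. Counts are per halving of the error, and $Q=\min\{\sqrt{mL_s},m\sigma\}/\sqrt\mu$. Here $L\le L_s$ is the full-batch smoothness, $\ve_0$ the denoiser error and $\ve_s$ the sketching error. The noise terms satisfy $\omega/\sqrt\mu\le\delta L_s/(2\mu)$.}
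\label{tab}
\end{table}

\section{Background}

\subsection{Imaging Inverse Problems}

We observe $b=A\xd+w$, where $A\in\R^{n\times d}$ is the forward operator, $\xd$ the image and $w$ a fixed noise vector. The matrices $M_1,\dots,M_m$ select the rows in $m$ equal blocks that partition the data. Put $E_i=M_i^TM_i$. All norms are Euclidean or spectral. We divide the $A$, $b$ and $w$ of \cite{source} by $\sqrt n$, so that the smoothness conditions become
\begin{equation}\label{smooth}
\|A\|^2\le L,\qquad \|M_iA\|^2\le L_s/m,\qquad L\le L_s\le mL.
\end{equation}
The last relation always holds for the smallest valid constants.

\subsection{Sketched Plug-and-Play Algorithms}

With denoiser $\D$, relaxation $\tau\in(0,1]$ and the step size of \cite{source}, a stage of PnP-MS2G is
\begin{equation}\label{ms2g}
x_k=(1-\tau)v_k+\tau\D(v_k),\qquad
v_{k+1}=x_k-\frac m{L_s}A^TE_{i_k}(Ax_k-b)+\xi_k.
\end{equation}
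The indices $i_k$ are independent and uniform, and $\xi_k$, with $\|\xi_k\|\le\ve_s$, is the error caused by the coarse grid. For $\tau=1$, under assumptions A.1--3 below, Theorem~1 of \cite{source} states that
\begin{equation}\label{old}
\E\|x_k-\xd\|\le\alpha^k\|x_0-\xd\|+\frac{1-\alpha^k}{1-\alpha}(\ve_0+\kappa\ve_s+\delta),
\qquad\alpha=\kappa\Big(1-\frac\mu{L_s}\Big).
\end{equation}
Here $\kappa=1$ for convex priors and $\kappa=2$ otherwise. The noise term $\delta$ is the supremum of $(2m/L_s)\ip{M_iAv}{M_iw}$ over $i$ and over $v$ in the descent cone with $\|v\|\le1$.

\subsection{Related Methods}

Accelerated minibatch methods need $O(m+\sqrt{mL_s/\mu})$ products per halving of the error \cite{katyusha,spdhg}, and this extends to restricted strong convexity \cite{rest}. All these products are at full resolution. ProxSkip \cite{proxskip} needs $O(\sqrt{L/\mu})$ exact proximal steps on strongly convex problems.

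The closest imaging method is ImaSk \cite{imask}, which samples multiresolution operators in a saddle-point formulation. It converges linearly for a strongly convex regularizer with an exact proximal map, with an iteration bound of order at least the full condition number. A recent multilevel stochastic PnP scheme for CT appears in \cite{depaepe}.

The closest optimization technique is sliding \cite{kovalev22,kovalev24,nguyen}, which evaluates each term of a sum at a frequency set by its Lipschitz constant. We owe this principle to that literature. The method of \cite{kovalev24} has constants exponential in the number of terms, performs an exact projection at every innermost step, and uses no minibatches.

Global guarantees for non-convex priors usually assume two-sided restricted isometry or a random design \cite{oymak,golbabaee,jeong,joundi}. Those hypotheses are not comparable with ours. The null-space condition that we use appears in \cite{hesse} for alternating projections with sparsity constraints.

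Lower bounds against randomized algorithms are known for non-quadratic finite sums \cite{woodworth} and for a single linear system \cite{derezinski}. Neither setting gives the algorithm a free approximation of the operator.

\section{Operator Sketching with Multi-Level Corrections}

Let $A_1,\dots,A_K=A$ be $n\times d$ matrices with
\begin{equation}\label{sketch}
\|A-A_\ell\|\le\sigma_\ell,\qquad
\sqrt L=:\sigma_0\ge\sigma_1\ge\dots\ge\sigma_{K-1}>\sigma_K=0.
\end{equation}
In imaging, $A_\ell$ is a linear downsampler followed by a coarse forward operator. Condition \eqref{sketch} takes the place of the bound $\ve_s$ along the iterates. We do not assume that any $\sigma_\ell$ with $\ell<K$ is small. A \emph{level-$\ell$ product} multiplies one vector by some $M_iA_\ell$ or its transpose. For $0<\gamma\le\sqrt L$ define
\[
Q_\ell(\gamma)=\frac{\min\{\sqrt{mL_s},\,m\sigma_{\ell-1}\}}\gamma,
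\qquad k_\ell=\min\{K,(K-\ell+1)^2\}.
\]
The weights $k_\ell$ are nonincreasing, $k_K=1$, and $\sum_\ell1/k_\ell\le3$.

\subsection{Choice of Levels}

We keep only levels that at least halve the error. Put $\lambda_1=2\sqrt{L_s/m}$. Given $\lambda_j$, let $\ell_j$ be the first level with $\sigma_{\ell_j}\le\lambda_j/4$, and put $\lambda_{j+1}=2\sigma_{\ell_j}$. Stop when $\ell_J=K$. Write $B_j=A_{\ell_j}$ and $B_0=0$. The triangle inequality and the minimality of $\ell_j$ give
\begin{equation}\label{levels}
\|M_iB_1\|\le\lambda_1,\quad
\|B_j-B_{j-1}\|\le\lambda_j\ \ (j\ge2),\quad
\lambda_{j+1}\le\frac{\lambda_j}2,\quad
\frac{m\lambda_j}\gamma\le4Q_{\ell_j}(\gamma).
\end{equation}
For $z=(x,y)\in\R^d\times\R^n$ let
\[
F_jz=\big((B_j-B_{j-1})^Ty,\,-(B_j-B_{j-1})x\big),
\qquad Fz=\sum_{j=1}^JF_jz=(A^Ty,-Ax).
\]

\subsection{Algorithmic Framework}

The inner routine approximately minimizes
\begin{equation}\label{prox}
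\tfrac12\|Ax-b\|^2+\tfrac{\gamma^2}2\|x-c\|^2
\end{equation}
for a given center $c$. The version $\Solve_\D$ uses the denoiser and has $\lambda_0=\sqrt{2L}$. The version $\Solve_0$ is unconstrained: it has $\lambda_0=0$ and omits the variable $s$ below. Set
\[
N_0=10^3\frac{\lambda_0}\gamma,\qquad
N_j=10^3k_{\ell_j}\frac{\lambda_j}\gamma\ \ (j\ge1),\qquad
T=\lceil mN_1\rceil,\qquad p_j=\frac{N_j}T.
\]
All $p_j$ are at most one, because $\lambda_0\le m\lambda_1$ and $N_j\le N_1$ for $j\ge1$.

Each correction $F_j$ with $j\ge2$ is stored at an anchor $a_j$, and the denoiser acts through an anchor $s$. The current anchors define the map
\[
G(z)=\gamma z+\big(\lambda_0(x-s)-\gamma c,\ b\big)+\sum_{j=2}^J\big[F_ja_j+\lambda_j(z-a_j)\big].
\]
It has the form $(G^x(x),G^y(y))$, where each part is a positive multiple of the identity plus a stored vector. The equations in step~1 therefore have explicit solutions.

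\medskip
\noindent\textbf{Algorithm 1: $\Solve(c,z)$, where $z=(x,y)$.}
Initialize $a_j=z$ and $s=x+\lambda_0^{-1}(A^Ty+\gamma(x-c))$. Repeat $T$ times:
\begin{enumerate}
\item Define $\hat z=(\hat x,\hat y)$ by
\[
m\lambda_1(\hat x-x)+B_1^Ty+G^x(\hat x)=0,\qquad
\lambda_1(\hat y-y)-B_1\hat x+G^y(\hat y)=0.
\]
\item Draw $i$ uniformly. Set $x\leftarrow\hat x-\lambda_1^{-1}B_1^TE_i(\hat y-y)$, then $y\leftarrow y+E_i(\hat y-y)$.
\item For each $j\ge2$, with probability $p_j$ set $a_j\leftarrow\hat z-\lambda_j^{-1}F_j(\hat z-a_j)$.
\item With probability $p_0$ set $s\leftarrow2\D(2\hat x-s)-(2\hat x-s)$.
\end{enumerate}
Return the $\hat z$ of one iteration, chosen uniformly in advance. All random choices are independent.
\medskip

Only block $i$ of $\hat y$ is computed, unless step~3 fires or $\hat z$ is returned. The individual updates are familiar. Step~2 is a primal-dual coordinate step \cite{spdhg,purecd}. Step~3 is Tseng's correction \cite{tseng}, applied to a randomly refreshed anchor in the spirit of \cite{alacaoglu}. Step~4 is a reflection \cite{lions}, skipped at random as in \cite{proxskip} and the Lazy-PnP scheme of \cite{source}.

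PnP-MLC starts from $z_0=(x_0,0)$ and produces $z_t=(x_t,y_t)$ in rounds.
\begin{description}
\item[Option 1 (convex priors).] Set $z_{t+1}=\Solve_\D(x_t,z_t)$.
\item[Option 2 (general priors).] Set $c_t=\D(x_t)$, and obtain $z_{t+1}$ from $z_t$ by $r$ successive applications of $\Solve_0(c_t,\cdot)$.
\end{description}

\section{Theoretical Analysis}

\subsection{General Assumptions}

We use the model of \cite{source}. All maps are assumed measurable.

\begin{description}
\item[A.1 (Approximate projection).] $\|\D(x)-P_\M(x)\|\le\ve_0$ for all $x$, where $P_\M(x)$ is a nearest point to $x$ in $\M$.
\item[A.2 (Interpolation).] The set $\M$ is closed and contains $\xd$.
\item[A.3 (Restricted eigenvalue).] For some $\mu\in(0,L]$, we have $\|Av\|^2\ge\mu\|v\|^2$ on the descent cone $\C=\{a(x-\xd):a\ge0,\ x\in\M\}$.
\end{description}
We measure the noise by $\omega=\sup\{\ip{Av}w:v\in\C,\ \|Av\|\le1\}$. Clearly $\omega\le\|w\|$. Summing over blocks and using A.3 gives $\omega/\sqrt\mu\le\delta L_s/(2\mu)$. We abbreviate $Q_\ell=Q_\ell(\sqrt\mu)$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

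\subsection{Estimation Error Bounds}

\begin{theorem}[Upper bound]\label{t:convex}
Assume A.1--3 with $\M$ convex, and run Option~1 with $\gamma=\sqrt\mu/3$. Then
\[
\E\|x_t-\xd\|\le\Big(\frac34\Big)^t\Big(\|x_0-\xd\|+\frac{4\|w\|}{\sqrt\mu}\Big)
+\frac{10\,\omega+1260\sqrt L\,\ve_0}{\sqrt\mu}.
\]
In expectation, each round makes $O(\sqrt{L/\mu})$ denoiser calls and, for every $\ell$, $O(m+k_\ell Q_\ell)$ level-$\ell$ products. In particular it makes $O(m+Q_K)$ products at full resolution.
\end{theorem}

The sketches thus affect the cost, but not the error bound. For example, let $\sigma_\ell=4^{-\ell}\sqrt L$ for $\ell<K$, let $L/\mu=16^K$, and let a level-$\ell$ product cost $4^{\ell-K}$. Then a round makes $O(1)$ passes at full resolution, and its products cost $O(m\log^2(L/\mu))$ in total. The corresponding bound for accelerated methods without sketches is $O(m+\sqrt{mL_s/\mu})$.

For non-convex sets, the bound \eqref{old} does not hold as printed. Take unit vectors $u_1,\dots,u_m$ with pairwise inner products $\rho\in(1/2,1)$. Let
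\[
\M=\{0,u_1,\dots,u_m\},\qquad \xd=0,\qquad M_iA=\sqrt{L_s/m}\,(I-u_iu_i^T),
\]
with no noise, no sketching and an exact projection. A step on block $i$ sends $u_j$ to $\rho u_i$ or $u_i$, and both project to $u_i$. Started at $u_1$ with $\tau=1$, the error therefore stays equal to one. Yet $\mu/L_s=(1-1/m)(1-\rho^2)$ can be arbitrarily close to $3/4$, in which case $\alpha<1$.

Relaxation repairs this and gives a much larger range. Define
\[
H=A^TA+\gamma^2I,\qquad
\theta_\gamma=\sup_{v\in\C,\,\|v\|\le1}\gamma^2\ip v{H^{-1}v},\qquad
\omega_\gamma=\sup_{v\in\C,\,\|v\|\le1}\ip v{H^{-1}A^Tw}.
\]

\begin{theorem}[Upper bound, non-convex priors]\label{t:non}
Assume A.1--2, and let $0<\gamma\le\sqrt L$ satisfy $g:=1-2\theta_\gamma>0$.
\begin{enumerate}
\item[(a)] With $\tau=\gamma^2/(2L_s+\gamma^2)$ and $\nu=g\gamma^2/L_s$, the PnP-MS2G iteration \eqref{ms2g} satisfies
\[
\big(\E\|v_k-\xd\|^2\big)^{1/2}\le(1+\nu)^{-k/2}\|v_0-\xd\|
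+\frac{2\ve_0}g+\frac{\sqrt2\,\|w\|}{\gamma\sqrt g}+\frac{4\ve_s}\nu.
\]
\item[(b)] Option~2 with $r=\lceil\log_8(18/g)\rceil$ satisfies
\[
\E\|\D(x_t)-\xd\|\le\Big(1-\frac g2\Big)^t\Big(3\|x_0-\xd\|+\frac{\|w\|}\gamma\Big)+\frac{7\ve_0+4\omega_\gamma}g.
\]
Each round makes one denoiser call and, in expectation, $O(r(m+k_\ell Q_\ell(\gamma)))$ level-$\ell$ products.
\end{enumerate}
\end{theorem}

As $\gamma\to0$, the matrix $\gamma^2H^{-1}$ converges to the projector onto $\ker A$. A suitable $\gamma$ therefore exists whenever
\[
\theta_0:=\sup_{v\in\C,\,\|v\|\le1}\|P_{\ker A}v\|^2<\tfrac12.
\]
This condition involves neither the minibatches nor the nonzero singular values of $A$. Since $\gamma^2H^{-1}\preceq I-A^TA/(L+\gamma^2)$, A.3 gives $\theta_0\le1-\mu/L$. So the condition covers the whole range $\mu>L_s/2$ claimed in \eqref{old}.

The constant $1/2$ cannot be increased for \eqref{ms2g}. Take identical blocks, no errors, $\xd=0$ and $\M=\{0,p\}$, where $\|p\|=1$ and $1/2<\|P_{\ker A}p\|^2<1$. Start from $v_0=p$. For any $\tau$, induction gives $v_k=f_k(A^TA)p$ with $f_k\ge0$ on the spectrum and $f_k(0)=1$. Hence $\ip{v_k}p>1/2$ and $P_\M(v_k)=p$ for all $k$.

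We turn to lower bounds. An \emph{instance} is a problem of any dimension with convex $\M$ that satisfies \eqref{smooth}, \eqref{sketch} and A.1--3 with the prescribed constants. An \emph{algorithm} is given $b$ and the constants, queries products and the denoiser, and returns a point $\bar x$. It may be adaptive and randomized, and its other computations are unrestricted.

\begin{theorem}[Lower bound]\label{t:low}
There are absolute constants $c_0,C_0>0$ such that the following hold whenever $L\ge16\mu$.
\begin{enumerate}
\item[(a)] Let $\sigma_{\ell-1}\ge4\sqrt\mu$. Suppose that on every instance an algorithm makes, in expectation, at most $N$ products of levels $\ge\ell$. Then on some instance with $\xd\ne0$, $w=0$ and $\ve_0=0$,
\[
\E\|\bar x-\xd\|\ge c_0\exp\Big(-\frac{C_0N}{\min\{Q_\ell,L_s/\mu\}}\Big)\|\xd\|.
\]
The instance even satisfies $\|M_i(A-A_j)\|\le\sigma_j/\sqrt m$ for all $i$ and $j\ge1$.
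\item[(b)] Suppose instead that on every instance it makes at most $N$ denoiser calls in expectation. Then on some instance with $\xd\ne0$, $w=0$ and $\ve_0=0$,
\[
\E\|\bar x-\xd\|\ge c_0\exp\big(-C_0N\sqrt{\mu/L}\big)\|\xd\|.
\]
\item[(c)] For every algorithm and all $\ve_0,\omega\ge0$, some instance with these error levels has
$\E\|\bar x-\xd\|\ge(\sqrt L\,\ve_0+\omega)/\sqrt{2\mu}$.
\end{enumerate}
\end{theorem}

Consider noiseless problems with an exact denoiser and $\sigma=\sigma_{K-1}\ge4\sqrt\mu$. If $L_s\ge m\mu$, then $m\le Q_K\le L_s/\mu$, and Theorem~\ref{t:convex} matches part~(a) at full resolution. If $L_s<m\mu$, the minimum in part~(a) is $L_s/\mu$. Unsketched projected stochastic gradient descent attains this, by \eqref{sgd} below and nonexpansiveness of $P_\M$. This proves the formula in the abstract for all $\epsilon$ below an absolute constant.

The last sentence of part~(a) matters for double sketching. One might hope to replace the block norm $\|M_iA\|$ in the accelerated minibatch bound by the block error $\|M_i(A-A_{K-1})\|$, so that the two savings multiply. Taking $\sigma_{K-1}=\sqrt{L_s/m}$ shows that this would be too small by a factor of order $\sqrt m$.

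\section{Conclusion}

For convex priors in the model of \cite{source}, we have determined the optimal error floor, number of denoiser calls and number of full-resolution products, up to absolute constants. At coarser levels our bounds differ by the factor $k_\ell\le K$. We do not claim that the counts for non-convex priors are optimal. PnP-MLC needs linear sketches and known bounds on the problem constants. Its numerical constants have not been optimized, and we have not tested it experimentally.

\section{Appendix}

\subsection{Proof of Theorem \ref{t:convex}}

Let $u$ minimize \eqref{prox} over $\M$ in the case of $\Solve_\D$, and over $\R^d$ in the case of $\Solve_0$. Put $z^*=z^*(c)=(u,y^*)$ with $y^*=(Au-b)/\gamma$.

\begin{lemma}\label{l:inner}
Assume A.1 with $\M$ closed and convex. The output $\bar z$ of $\Solve_\D(c,z)$ satisfies
\[
\E\|\bar z-z^*\|\le\tfrac18\|z-z^*\|+105\sqrt L\,\ve_0/\gamma.
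\]
For $\Solve_0$ the same holds without the last term and with no assumption on $\M$. In expectation, either version makes $O(m+k_\ell Q_\ell(\gamma))$ level-$\ell$ products and $N_0$ denoiser calls.
\end{lemma}

\begin{proof}
The optimality conditions are
\begin{equation}\label{opt}
(F+\gamma I)z^*+(\lambda_0h-\gamma c,\ b)=0,
\end{equation}
where $h$ is normal to $\M$ at $u$. Thus $P_\M(u+h)=u$. Put $s^*=u-h$ and, as a function of the current state,
\[
\Phi=\frac{m\lambda_1}2\|z-z^*\|^2+\sum_{j=2}^J\frac{\lambda_j}{2p_j}\|a_j-z^*\|^2+\frac{\lambda_0}{4p_0}\|s-s^*\|^2.
\]
For $\Solve_0$, omit every term involving $s$, $h$ or $\ve_0$. We condition on the state at the start of an iteration, which determines $\zeta=\hat z-z^*$, and bound the expected change of each term of $\Phi$.

\emph{Minibatch step.} Let $\Delta=\hat y-y$. Since $\sum_i\|B_1^TE_i\Delta\|^2\le\lambda_1^2\|\Delta\|^2$, the new values $x^+,y^+$ satisfy
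\begin{align*}
\E\|x^+-u\|^2&\le\|\hat x-u\|^2-\frac2{m\lambda_1}\ip{B_1^T\Delta}{\hat x-u}+\frac1m\|\Delta\|^2,\\
\E\|y^+-y^*\|^2&=\|y-y^*\|^2+\frac2m\ip\Delta{\hat y-y^*}-\frac1m\|\Delta\|^2.
\end{align*}
Also $\|\hat x-u\|^2\le\|x-u\|^2+2\ip{\hat x-x}{\hat x-u}$. By step~1, the expected change of the first term is at most
\begin{equation}\label{d1}
\ip{m\lambda_1(\hat x-x)-B_1^T\Delta}{\hat x-u}+\lambda_1\ip\Delta{\hat y-y^*}
=-\ip{F_1\hat z+G(\hat z)}\zeta.
\end{equation}

\emph{Level corrections.} Let $q=\hat z-a_j$. Since $\|F_j\|\le\lambda_j$, the expected change of the $j$th term is
\begin{equation}\label{d2}
\frac{\lambda_j}2\Big(\|\zeta-\lambda_j^{-1}F_jq\|^2-\|\zeta-q\|^2\Big)
\le\ip{\lambda_j(\hat z-a_j)+F_ja_j-F_j\hat z}\zeta.
\end{equation}

\emph{Denoiser step.} Let $q_1=\hat x-u$ and $q_2=\hat x-s-h$. Then $s-s^*=q_1-q_2$ and $(2\hat x-s)-(u+h)=q_1+q_2$. The map $2P_\M-I$ is nonexpansive and sends $u+h$ to $s^*$. Hence the refreshed anchor lies within $\|q_1+q_2\|+2\ve_0$ of $s^*$. Moreover $\|q_1+q_2\|\le2\|\zeta\|+\|s-s^*\|$. So the expected change of the last term is at most
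\begin{equation}\label{d3}
\lambda_0\ip{\hat x-s-h}{\hat x-u}+\lambda_0\ve_0\big(2\|\zeta\|+\|s-s^*\|+\ve_0\big).
\end{equation}

By the definition of $G$ and \eqref{opt}, the inner products in \eqref{d1}--\eqref{d3} sum to $-\ip{(F+\gamma I)\zeta}\zeta$. This equals $-\gamma\|\zeta\|^2$, because $F$ is skew-symmetric. For the remaining terms, Young's inequality gives
\[
2\lambda_0\ve_0\|\zeta\|\le\frac\gamma2\|\zeta\|^2+\frac{2\lambda_0^2\ve_0^2}\gamma,\qquad
\lambda_0\ve_0\|s-s^*\|\le\frac\Phi T+\lambda_0N_0\ve_0^2.
\]
Using $\gamma\le\lambda_0=\sqrt{2L}$, we obtain at iteration $k$
\[
\E\Phi_{k+1}\le\Big(1+\frac1T\Big)\E\Phi_k-\frac\gamma2\E\|\zeta_k\|^2+\frac{2006L\ve_0^2}\gamma.
\]
Multiply by $(1+1/T)^{-k-1}\in[1/e,1]$ and sum over $0\le k<T$. This gives
\[
\E\|\bar z-z^*\|^2\le\frac{2e}\gamma\Big(\frac{\Phi_0}T+\frac{2006L\ve_0^2}\gamma\Big).
\]
Let $R$ be the initial value of $\|z-z^*\|$. By \eqref{opt}, $s^*=u+\lambda_0^{-1}(A^Ty^*+\gamma(u-c))$, so initially $\|s-s^*\|\le2R$. Therefore
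\[
\frac{\Phi_0}T\le\frac{\gamma R^2}{10^3}\Big(\frac12\sum_{j=1}^J\frac1{k_{\ell_j}}+1\Big)\le\frac{\gamma R^2}{400}.
\]
The error bound follows, since $2e/400<1/64$ and $4012e<105^2$.

For the cost, store $B_1^Ty$ and the vectors $F_ja_j$. Steps~1 and~2 use two products with $B_1$, the second of which also updates $B_1^Ty$. Refreshing $a_j$ uses $O(m)$ products with each of $B_1$, $B_{j-1}$ and $B_j$, and happens $N_j$ times in expectation. Initialization and output use $O(m)$ products per retained level. Since $N_{j+1}\le N_j/2$ for $j\ge1$, the total for $B_j$ is $O(m+mN_j)$. Now apply \eqref{levels}.
\end{proof}

We now prove the theorem. By A.2 and A.3, $\|Ax-b\|$ has a minimizer $x^\circ$ on $\M$. Its optimality condition, tested at $\xd$, gives $\|A(x^\circ-\xd)\|^2\le\ip{A(x^\circ-\xd)}w$. Hence
\begin{equation}\label{ls}
\|A(x^\circ-\xd)\|\le\omega,\qquad\|x^\circ-\xd\|\le\omega/\sqrt\mu.
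\end{equation}
Put $z^\circ=(x^\circ,y^\circ)$ with $y^\circ=(Ax^\circ-b)/\gamma$, and consider a round with center $c=x_t$. Adding the optimality conditions for $u$ and $x^\circ$ gives
\[
\|A(u-x^\circ)\|^2\le\gamma^2\ip{c-u}{u-x^\circ}\le\frac{\gamma^2}4\|c-x^\circ\|^2.
\]
Thus $\|y^*-y^\circ\|\le\frac12\|c-x^\circ\|$. Apply A.3 separately to $u-\xd$ and $x^\circ-\xd$ to get
\[
\|u-x^\circ\|\le\frac{\|A(u-x^\circ)\|+2\omega}{\sqrt\mu}\le\frac16\|c-x^\circ\|+\frac{2\omega}{\sqrt\mu}.
\]
As $\sqrt{1/4+1/36}<5/9$, we have $\|z^*-z^\circ\|\le\frac59\|z_t-z^\circ\|+2\omega/\sqrt\mu$. By Lemma~\ref{l:inner} and the triangle inequality,
\begin{align*}
\E\big[\|z_{t+1}-z^\circ\|\,\big|\,z_t\big]
&\le\tfrac98\|z^*-z^\circ\|+\tfrac18\|z_t-z^\circ\|+315\sqrt{L/\mu}\,\ve_0\\
&\le\tfrac34\|z_t-z^\circ\|+\big(\tfrac94\omega+315\sqrt L\,\ve_0\big)/\sqrt\mu.
\end{align*}
Finally, $\|Ax^\circ-b\|\le\|w\|$ and $\omega\le\|w\|$ give $\|z_0-z^\circ\|\le\|x_0-\xd\|+4\|w\|/\sqrt\mu$. Iterating and using \eqref{ls} proves the error bound. The counts are those of Lemma~\ref{l:inner}.\qed

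\subsection{Proof of Theorem \ref{t:non}}

We measure all images relative to $\xd$, so that $\xd=0$, $b=w$ and $\M\subset\C$. If $p=P_\M(v)$, then $\|v-p\|\le\|v\|$, that is,
\begin{equation}\label{near}
\|p\|^2\le2\ip pv.
\end{equation}

\paragraph{Part (a).} Let $v=v_k$, $p=P_\M(v)$ and $x=(1-\tau)v+\tau p$. From \eqref{near} we get $\|p\|^2\le2\ip px$. By Cauchy--Schwarz,
\[
\gamma^2\ip px^2\le\gamma^2\ip p{H^{-1}p}\ip x{Hx}\le2\theta_\gamma\ip px\ip x{Hx}.
\]
So $\gamma^2\ip px\le2\theta_\gamma\ip x{Hx}$, and consequently
\begin{equation}\label{secant}
\|Ax\|^2+\gamma^2\ip x{x-p}\ge g\ip x{Hx}\ge g\gamma^2\|x\|^2.
\end{equation}
The map $\Gamma_i(x)=x-(m/L_s)A^TE_i(Ax-w)$ is nonexpansive. By \eqref{smooth},
\begin{equation}\label{sgd}
\E_i\|\Gamma_i(x)\|^2\le\|x\|^2-\frac{2\ip{Ax}{Ax-w}-\|Ax-w\|^2}{L_s}
=\|x\|^2-\frac{\|Ax\|^2-\|w\|^2}{L_s}.
\end{equation}
The choice of $\tau$ gives $v-x=\frac{\gamma^2}{2L_s}(x-p)$, so $\|x\|^2=\|v\|^2-\frac{\gamma^2}{L_s}\ip x{x-p}-\|v-x\|^2$. Combining this with \eqref{secant} and \eqref{sgd},
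\[
\E_i\|\Gamma_i(x)\|^2\le\|v\|^2-\nu\|x\|^2-\|v-x\|^2+\frac{\|w\|^2}{L_s}
\le\frac{\|v\|^2}{1+\nu}+\frac{\|w\|^2}{L_s}.
\]
The actual iterate $v_{k+1}$ lies within $\tau\ve_0+\ve_s$ of $\Gamma_{i_k}(x)$. Put $e_k=(\E\|v_k\|^2)^{1/2}$, $\beta=(1+\nu)^{-1/2}$ and $W=\|w\|/\sqrt{L_s(1-\beta^2)}$. Minkowski's inequality gives
\[
e_{k+1}\le\sqrt{\beta^2e_k^2+(1-\beta^2)W^2}+\tau\ve_0+\ve_s.
\]
As a function of $e_k$, the square root is increasing and $\beta$-Lipschitz, and it fixes $W$. Hence
\[
e_k\le\beta^ke_0+W+\frac{\tau\ve_0+\ve_s}{1-\beta}.
\]
Since $\nu\le1$, we have $1-\beta^2\ge\nu/2$ and $1-\beta\ge\nu/4$. Together with $\tau\le\nu/(2g)$, these prove the claim.

\paragraph{Part (b).} Here $(F+\gamma I)z^*(c)=(\gamma c,-w)$, and the image part of $z^*(c)$ is $\gamma^2H^{-1}c+H^{-1}A^Tw$. Put $z^\circ=z^*(0)$. Skew-symmetry of $F$ gives $\|z^*(c)-z^\circ\|\le\|c\|$ and $\|z^\circ\|\le\|w\|/\gamma$. Define
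\[
P_t=\E\|P_\M(x_t)\|,\qquad Z_t=\E\|z_t-z^\circ\|,\qquad Y_t=\E\|z_{t+1}-z^*(c_t)\|.
\]
For $p,p'\in\C$, Cauchy--Schwarz gives $\gamma^2\ip p{H^{-1}p'}\le\theta_\gamma\|p\|\|p'\|$. Using this in \eqref{near} with $v=x_{t+1}$, we get
\[
P_{t+1}\le(1-g)P_t+2\ve_0+2\omega_\gamma+2Y_t.
\]
The triangle inequality and $r$ applications of Lemma~\ref{l:inner} give
\[
Z_{t+1}\le P_t+\ve_0+Y_t,\qquad Y_t\le\frac g{18}(Z_t+P_t+\ve_0).
\]
So $V_t=P_t+\frac g4Z_t$ satisfies
\[
V_{t+1}\le\Big(1-\frac{5g}8\Big)P_t+\frac g8Z_t+3\ve_0+2\omega_\gamma
\le\Big(1-\frac g2\Big)V_t+3\ve_0+2\omega_\gamma.
\]
The bound follows from $V_0\le3\|x_0\|+\|w\|/\gamma$ and $\E\|\D(x_t)\|\le V_t+\ve_0$. The counts follow from Lemma~\ref{l:inner}.\qed

\subsection{Proof of Theorem \ref{t:low}}

We first reduce arbitrary algorithms to a question about supports. The idea of hiding a matrix of high multiplicity behind a random rotation comes from \cite{chewi,derezinski}. We prove the block version that we need.

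Let a finite set $V$ be partitioned into classes $V_j$, and view $\R^V\otimes\R^D$ as the space of $V\times D$ matrices. Let $O=\bigoplus_jO_j$, where the $O_j$ are independent Haar orthogonal maps of $\R^{V_j}\otimes\R^D$. For $X\in\R^{V\times V}$ and $\xi\in\R^V$, write $\widetilde X=O(X\otimes I)O^T$ and $\widetilde\xi=O(\xi\otimes e_1)$.

\begin{lemma}\label{l:lift}
Fix $\beta,\xi\in\R^V$. An algorithm receives $\widetilde\beta$ and adaptively queries $\widetilde X_1v_1,\dots,\widetilde X_Nv_N$, with each $X_t$ chosen from a fixed finite family. Let $R_0=\operatorname{supp}\beta$ and
\[
R_t=R_{t-1}\cup\{u:(X_t)_{uu'}\ne0\text{ for some }u'\in R_{t-1}\}.
\]
If $D\ge8|V|(N+1)$, then with probability at least $3/4$ its output satisfies
$\|\bar x-\widetilde\xi\|^2\ge\frac12\sum_{u\notin R_N}\xi_u^2$.
\end{lemma}

\begin{proof}
We sample $O$ gradually, keeping a subspace $U=\bigoplus_jU_j$ on which it has been revealed. By invariance of Haar measure, given everything revealed so far, the restrictions of the $O_j$ to $U_j^\perp$ are independent uniform isometries onto $(O_jU_j)^\perp$. Initially $U$ is spanned by the class components of $\beta\otimes e_1$.

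At query $t$, first reveal $O^Tv_t$. In class $j$, the part of $v_t$ orthogonal to $O_jU_j$ has a preimage with uniform direction in $U_j^\perp$. Generate this direction by projecting onto $U_j^\perp$ the class-$j$ part of a fresh standard Gaussian $V\times D$ matrix $Z_t$. Add these directions to $U$. Then add the class components of $(X_t\otimes I)O^Tv_t$ and reveal their images, which determines the answer. At the end, reveal $O^T\bar x$ in the same way, using $Z_{N+1}$.

Let $W\subset\R^D$ be the span of all rows of $Z_1,\dots,Z_{N+1}$. We claim that after $t$ queries, every matrix in $U$ has all its rows indexed outside $R_t$ in $W$. This holds initially. It is preserved by adjoining $Z_t$, by linear combinations and by taking class components. By the definition of $R_t$, it is also preserved by multiplication by $X_t$.

The rows of $O^T\bar x$ outside $R_N$ therefore lie in $W$, so
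\[
\|\bar x-\widetilde\xi\|^2\ge(1-\|P_We_1\|^2)\sum_{u\notin R_N}\xi_u^2.
\]
The law of $W$ is rotation invariant and $\dim W\le D/8$. Thus $\E\|P_We_1\|^2\le1/8$, and Markov's inequality finishes the proof.
\end{proof}

An algorithm with expected budget $N$ exceeds $N'=\lfloor2N\rfloor$ queries with probability at most $1/2$. Apply the lemma to its truncation at $N'$ queries. If $\sum_{u\notin R_{N'}}\xi_u^2\ge\eta^2\|\xi\|^2$ for every query sequence, then averaging shows that for some fixed $O$,
\begin{equation}\label{reduce}
\E\|\bar x-\widetilde\xi\|\ge\frac\eta{4\sqrt2}\|\widetilde\xi\|.
\end{equation}

\paragraph{Part (a).} The instance is built on a tree, so that progress along a branch requires calling the minibatches in a particular order. We choose a scale $h$ and a number of copies $n_0\le m$, and put $r=\lfloor m/n_0\rfloor\ge m/(2n_0)$.
\begin{itemize}
\item If $L_s\ge16m\mu$, take $n_0=1$ and $h=\frac12\min\{\sqrt{L_s/m},\sigma_{\ell-1}\}$.
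\item Otherwise take $n_0=\lceil16m\mu/L_s\rceil\le32m\mu/L_s$ and $h=2\sqrt\mu$.
\end{itemize}
In both cases
\begin{equation}\label{par}
4\sqrt\mu\le2h\le\min\big\{\sqrt L,\sqrt{n_0L_s/m},\sigma_{\ell-1}\big\},\qquad
\frac{rh}{\sqrt\mu}\ge\frac1{32}\min\{Q_\ell,L_s/\mu\}.
\end{equation}

Let $V$ be the set of nonempty words of length at most $T$ over $\{1,\dots,r\}$, where $T$ will be large. Class $V_i$ consists of the words ending in $i$, and $\Pi_i$ is its coordinate projector. Define $Se_u=r^{-1/2}\sum_ie_{ui}$ if $|u|<T$, and $Se_u=0$ otherwise. Then $\|S\|\le1$ and $\|\Pi_iS\|\le r^{-1/2}$. Put
\[
\rho=1-\sqrt\mu/h\in[\tfrac12,1),\qquad X=h(I-\rho S),\qquad\xi_u=\rho^{|u|-1}r^{-|u|/2}.
\]
The singular values of $X$ lie in $[\sqrt\mu,2h]$, and $\beta=X\xi$ is supported on words of length one.

Take $\M=\R^d$, $\D=I$ and $\xd=\widetilde\xi$. For each $i\le r$, let $n_0$ blocks of $A$ equal the class-$i$ rows of $\widetilde X/\sqrt{n_0}$. Any remaining blocks are zero. For $j\ge\ell$ let $A_j=A$. For $j<\ell$ define $A_j$ in the same way as $A$, with $hI$ in place of $X$. Then $\|Av\|=\|\widetilde Xv\|$, each block has norm at most $2h/\sqrt{n_0}$, and each block error is at most $h/\sqrt{rn_0}\le2h/\sqrt m$. By \eqref{par}, this is an instance with the stated blockwise accuracy.

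The denoiser and the levels below $\ell$ do not depend on $O$, and $b$ is determined by $\widetilde\beta$. Every other product is a query in Lemma~\ref{l:lift} with matrix $\Pi_iX$ or $X^T\Pi_i$. The first can append the letter $i$ to a reached word. The second can only delete a last letter. Hence a word $u_0u_1\cdots u_t$ belongs to $R_{N'}$ only if $u_1\cdots u_t$ is a subsequence of the $N'$ queried indices.

For $t\ge t_0:=\lfloor6N'/r\rfloor+1$, the fraction of words of length $t+1$ that are reached is therefore at most
\[
\binom{N'}tr^{-t}\le\Big(\frac{eN'}{rt}\Big)^t\le\frac12.
\]
The vector $\xi$ is constant on words of that length, with total squared mass $\rho^{2t}$. For large $T$,
\[
\sum_{u\notin R_{N'}}\xi_u^2\ge\frac12\sum_{t=t_0}^{T-1}\rho^{2t}\ge\frac14\rho^{2t_0}\|\xi\|^2.
\]
Since $\log(1/\rho)\le2\sqrt\mu/h$, we have $\rho^{t_0}\ge\frac12\exp(-24N\sqrt\mu/(rh))$. Now \eqref{reduce} and \eqref{par} prove part~(a).

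\paragraph{Part (b).} Let $S$ be the lower shift on $\R^T$, let $\rho=1-2\sqrt{\mu/L}\ge1/2$, and put
\[
B=\begin{pmatrix}I-\rho S\\I+\rho S\end{pmatrix},\qquad
P=B(B^TB)^{-1}B^T,\qquad\xi=B(1,\rho,\dots,\rho^{T-1})^T.
\]
The two halves of the coordinates are the two classes, each indexed by $1,\dots,T$. The matrix $B^TB=2(I+\rho^2S^TS)$ is diagonal and at most $4I$. So $P$ only connects indices that differ by at most one.

Let $\D=\widetilde P$, let $\M$ be its range, and let $\xd=\widetilde\xi$. Every block of $A$ is $\sqrt{L/m}$ times the restriction to the first class, and all sketches are exact. These operators do not depend on $O$. Assumption A.3 holds because
\[
L\|(I-\rho S)v\|^2\ge4\mu\|v\|^2\ge\mu\|Bv\|^2.
\]
The first half of $\xi$ is $e_1$, so $b$ is determined by $\widetilde\beta$ with $\beta=(e_1,0)$. The second half is $(1,2\rho,2\rho^2,\dots)$. After $N'$ denoiser calls, only indices up to $N'+1$ are reached. For large $T$ the remaining squared mass is at least $\frac12\rho^{2(N'+1)}\|\xi\|^2$. Apply \eqref{reduce} and $\log(1/\rho)\le4\sqrt{\mu/L}$.

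\paragraph{Part (c).} In $\R^2$, let every block be $\sqrt{L/m}\,e_1^T$, with exact sketches. Put $v=(\sqrt{\mu/L},\sqrt{1-\mu/L})$ and $\D=P_{\R v}$. Consider the two instances
\[
\xd_\pm=\pm\frac{\sqrt L\,\ve_0\,e_2+\omega v}{\sqrt\mu},\qquad
\M_\pm=\xd_\pm+\R v,\qquad w_\pm=-A\xd_\pm.
\]
Both lines are at distance $\ve_0$ from $\R v$, so A.1 holds. Also $\|Av\|^2=\mu$, and both noise levels equal $\omega$. The instances have the same operators, the same denoiser and the same data $b=0$. On one of them the expected error is therefore at least $\|\xd_+\|\ge(\sqrt L\,\ve_0+\omega)/\sqrt{2\mu}$.\qed

\medskip
The same operator shows that the larger denoiser floor in \eqref{old} is not an artifact of its proof. Take $L_s=L$, $\M=\R v$, $\xd=0$, $w=0$ and $\D(x)=P_\M(x)+\ve_0v$. Without sketching and with $\tau=1$, the iterates $x_k$ of \eqref{ms2g} converge to $(L/\mu)\ve_0v$.

\end{document}
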